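# A converse to optimal spectrum estimation with LOCC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d-1$ free eigenvalues of an unknown qudit state can be estimated asymptotically as well with local operations and classical communication (LOCC) as with collective measurements. It is asked here which other collections of quantities have this property. All collections of the maximal size $d-1$ are determined near generic states, and so are all collections of two or more quantities of which one has curved level sets. In the second case, if the quantities are polynomials, they must be functions of the spectrum of $\rho-A$ for a fixed matrix $A$. A further consequence is that LOCC cannot optimally estimate the free energy together with any second quantity.

## 1. Introduction

When several parameters of a mixed state are estimated from $N$ copies, collective measurements usually outperform LOCC, even as $N\to\infty$. The spectrum is an exception, as shown for qubits by Bagan et al. (2005) and in every dimension by Ballester (2006). It is a surprising exception, since the basis in which one has to measure depends on the unknown state. One may therefore wonder whether the spectrum is one example among many.

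At a single invertible state the obstruction is understood: certain observables have to commute (see Gill and Massar 2000, Conlon et al. 2022, Li 2026). These results test a given problem at a given point. When the condition is imposed on an open set of states, it becomes an overdetermined nonlinear system of differential equations for the quantities being estimated. To my knowledge its solutions have not been studied. The nearest classification results in quantum statistics concern submodels admitting efficient estimators (Nagaoka and Fujiwara 2023), whereas here the state is completely unknown.

The system will be solved in two situations:

- There are $d-1$ quantities, the largest possible number, or there are at least two and a general position condition holds. The solutions are then assembled from shifted spectra of diagonal blocks of $\rho$, shifted spectra of their real parts, and arbitrary functions of $2\times2$ blocks.
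- There are at least two quantities, and one of them has level sets of nonzero Gaussian curvature. Only the shifted spectrum of the whole matrix then remains.

Two earlier rigidity theorems are related. Thorbergsson (1991) showed that compact, full, irreducible isoparametric submanifolds of codimension at least three are orbits of isotropy representations. His hypothesis includes constant principal curvatures, which is not assumed here. Etingof and Varchenko (1998) classified dynamical $r$-matrices, obtaining coefficients like those in (9) below, under a zero weight condition which the real part solutions violate. Neither theorem is used.

Section 2 fixes the meaning of optimality, and section 3 contains the estimation strategy and the main results (theorems 2 and 3). An identity for the motion of the optimal basis is derived in section 4. It is interpreted heuristically in section 5 and used for the proofs in section 6. Section 7 treats the free energy.

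## 2. Preliminaries

Let $\mathcal E$ be the affine space of Hermitian $d\times d$ matrices of trace one, and let $U\subset\mathcal E$ be a nonempty open set of invertible states. The quantities of interest form a smooth map
$$f=(f_1,\dots,f_k):U\to\mathbb R^k,$$
whose differentials $\mathrm df_a$ are assumed linearly independent on $U$. The gradient $G_a(\rho)$ is the Hermitian matrix determined by
$$\mathrm df_a(X)=\operatorname{tr}G_aX\quad(\operatorname{tr}X=0),\qquad \operatorname{tr}\rho G_a=0 .$$

A strategy consists of a measurement on $\rho^{\otimes N}$ with finitely many outcomes and an estimator $\hat f$. Its mean square error matrix is $\mathrm{MSE}_{ab}=\mathbb E[(\hat f_a-f_a)(\hat f_b-f_b)]$.

Put $Z_{ab}=\operatorname{tr}\rho G_aG_b$. The quantum Cramér–Rao bound (QCRB) for $N\,\mathrm{MSE}$ is $\operatorname{Re}Z$, and the Holevo bound for its trace is
$$C_H(\rho)=\operatorname{tr}\operatorname{Re}Z+\|\operatorname{Im}Z\|_1 .$$
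The latter is the asymptotic benchmark for collective measurements (Yang et al. 2019, Demkowicz-Dobrzański et al. 2020). This fact only serves to motivate the following definition.

The map $f$ is called *LOCC-optimal* on $U$ if some sequence of LOCC strategies satisfies
$$\limsup_{N\to\infty}N\operatorname{tr}\mathrm{MSE}\le C_H(\rho)\quad\text{for every }\rho\in U. \tag{1}$$
Neither unbiasedness nor uniform convergence is required. Other positive definite weight matrices amount to a linear change of $f$.

## 3. Estimation strategy and main results

Suppose that
$$[G_a(\rho),G_b(\rho)]=0\quad\text{for all }a,b\text{ and all }\rho\in U. \tag{2}$$
Let $e_1,\dots,e_d$ be a common eigenbasis, let $P_i=|e_i\rangle\langle e_i|$, and let $g_i\in\mathbb R^k$ list the eigenvalues of $G_1,\dots,G_k$ on $e_i$.

The two-step method of Gill and Massar (2000) and Ballester (2006) then applies. Tomography on $\lceil N^\mu\rceil$ copies, with $1/2<\mu<1$, gives a rough estimate $\sigma$. The other copies are measured in the basis $e_i(\sigma)$. If $\nu_i$ are the observed relative frequencies, one sets
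$$\hat f=f(\sigma)+\sum_i\nu_i\,g_i(\sigma). \tag{3}$$

The next lemma is the known commutativity criterion in the form needed here. It is proved in appendix A.

**Lemma 1.** *The map $f$ is LOCC-optimal on $U$ if and only if (2) holds, and in that case LOCC attains the QCRB. If (2) fails, no sequence of separable measurements satisfies (1).*

Independence of the differentials means that the $g_i$ affinely span $\mathbb R^k$, so $k\le d-1$. A single quantity always satisfies (2). From now on $k\ge2$, and hence $d\ge3$.

To construct solutions of (2), fix an orthogonal decomposition $\mathbb C^d=\bigoplus_b\mathcal H_b$. On each diagonal block $\rho_b$ of $\rho$ impose one of the following conditions.

1. $\rho_b-A_b$ has prescribed distinct eigenvalues, where $A_b$ is a fixed Hermitian matrix.
2. $\operatorname{Re}\rho_b-A_b$ has prescribed distinct eigenvalues. Here the real part is taken entrywise in a fixed orthonormal basis, and $A_b$ is real symmetric.
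3. $\dim\mathcal H_b=2$, and $\rho_b$ lies on a prescribed smooth surface in the three-dimensional space of Hermitian matrices with a prescribed trace.

The resulting traces of the $\rho_b$ should add up to one. These conditions define a submanifold of $\mathcal E$ of codimension $d-1$, and a connected open piece of it will be called a *spectral leaf*.

The normal space of a spectral leaf consists of commuting matrices. Indeed, a block of type 1 or 2 contributes the eigenprojectors of the matrix whose spectrum is prescribed, and a block of type 3 contributes its identity and one further matrix. Thus (2) holds along any spectral leaf on which $f$ is constant.

The converse will be proved under either of two open conditions at a state.

- $f$ is *nonparallel* if the vectors $g_i-g_j$, $i<j$, are pairwise linearly independent. **This is automatic when $k=d-1$**, because the $g_i$ are then the vertices of a simplex.
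- $f$ is *curved* if the Hessian $f_1''$ is nondegenerate on $\ker\mathrm df_1$. This says that the level set of $f_1$ has nonzero Gaussian curvature, and it holds whenever $f_1''$ is definite. Nothing is asked of $f_2,\dots,f_k$.

**Theorem 2.** *Let $f$ be LOCC-optimal on $U$, and either nonparallel or curved throughout $U$. Then every point of an open dense subset of $U$ has a neighbourhood foliated by spectral leaves on which $f$ is constant. In the curved case these leaves have a single block, of type 1.*

By continuity, such foliations imply (2) on all of $U$. For $k=d-1$, and so for every pair of quantities of a qutrit, theorem 2 is therefore a characterization with no further hypothesis.

The data of a leaf may change from one leaf to the next. For example, let $T\ne0$ be small and traceless, and define $t(\rho)$ locally by $\operatorname{tr}(\rho-tT)^2=t$. Then $t$ and $\operatorname{tr}(\rho-tT)^3$ have commuting gradients, and the shift $tT$ varies.

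Polynomials are more rigid. They are the quantities that can be written as expectation values on finitely many copies. Call $f$ *irreducible* if no fixed projector $Q\neq0,\mathbb 1$ commutes with all $G_a(\rho)$. This means that $f$ does not ignore the coherences between some pair of complementary subspaces.

**Theorem 3.** *Let $f$ be polynomial and LOCC-optimal on some $U$.*

*(a) If $f$ is curved at one point of $U$, there are a Hermitian matrix $A$ and symmetric polynomials $F_a$ such that, on all of $\mathcal E$,*
$$f_a(\rho)=F_a\big(\operatorname{spec}(\rho-A)\big),\qquad a=1,\dots,k.$$

*(b) If $f$ is irreducible, and nonparallel at one point of $U$ (for instance if $k=d-1$), then either the conclusion of (a) holds, or there are an orthonormal basis, a real symmetric $A$ and symmetric polynomials $F_a$ with*
$$f_a(\rho)=F_a\big(\operatorname{spec}(\operatorname{Re}\rho-A)\big),\qquad a=1,\dots,k.$$

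All maps of these two forms satisfy (2), and the hypotheses cannot simply be dropped. For a qutrit, $\rho_{33}$ and any function of the upper $2\times2$ block form a reducible solution. For a bipartite system, the purities of the two marginals form an irreducible solution which is neither nonparallel nor curved.

## 4. The motion of the optimal basis

Assume (2). Let $V\subset U$ be a small ball on which the $g_i$ are distinct and the pattern of parallelisms among their differences does not change. The unitary $u$ with columns $e_i$ can be chosen smooth on $V$. The matrix valued one-forms $\theta=u^*\,\mathrm d\rho\,u$ and $\omega=u^*\mathrm du$ satisfy
$$\mathrm d\theta=-\omega\wedge\theta-\theta\wedge\omega,\qquad \mathrm d\omega=-\omega\wedge\omega,\qquad u^*\,\mathrm dP_i\,u=[\omega,E_{ii}], \tag{4}$$
where the $E_{ij}$ are matrix units. A tangent vector $uXu^*$ will be denoted by its matrix $X$.

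Let $\mathfrak p$ be the space of Hermitian matrices with zero diagonal. The differential $\mathrm df=\sum_ig_i\theta_{ii}$ vanishes on $\mathfrak p$. For $X\in\mathfrak p$, let $BX$ be the off-diagonal part of $\omega(X)$. The map $B:\mathfrak p\to\mathrm i\mathfrak p$ describes how the optimal basis turns when the state moves. Differentiating the gradients with (4) gives
$$f''(X,Y)=2\sum_{i<j}(g_j-g_i)\operatorname{Re}\big[(BX)_{ij}\overline{Y_{ij}}\big],\qquad X,Y\in\mathfrak p. \tag{5}$$

Divide the pairs $\{i,j\}$ into *classes* according to the line $\ell\subset\mathbb R^k$ spanned by $g_i-g_j$. Write $\mathfrak p=\bigoplus_\ell\mathfrak p_\ell$ for the corresponding splitting by matrix entries.

Let $X\in\mathfrak p_\ell$ and $Y\in\mathfrak p_{\ell'}$ with $\ell\ne\ell'$. By (5) and the symmetry of the Hessian, $f''(X,Y)$ lies in both lines, so it vanishes. Taking $Y$ supported on one pair shows that
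$$B\mathfrak p_\ell\subset\mathrm i\mathfrak p_\ell. \tag{6}$$

For $X$ and $Y$ in different classes one also has
$$B\big([BX,Y]+[X,BY]\big)=[BX,BY]. \tag{7}$$
To verify this at a point, choose the phases of the $e_i$ so that the diagonal of $\omega$ vanishes there. If $\{i,l\}$ and $\{l,j\}$ are in different classes, then $\{i,j\}$ is in a third. Hence $[BX,BY]$ and $\mathrm d\theta(X,Y)=-[BX,Y]-[X,BY]$ have no diagonal entries and no entries in the classes of $X$ and $Y$.

Now write $\omega^{\rm off}=B\theta^{\rm off}+B'\theta^{\rm diag}$ and apply $\mathrm d$. The terms containing $B'$ vanish on $(X,Y)$, leaving
$$-[BX,BY]=(\partial_XB)Y-(\partial_YB)X-B\big([BX,Y]+[X,BY]\big).$$
By (6), the two derivative terms lie in the classes of $Y$ and $X$, where the other terms have no entries. This proves (7).

The same proof works with every pair as its own class, provided $B$ preserves those classes.

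## 5. Heuristic argument

Equation (7) is the operator form of the classical Yang–Baxter equation (Semenov-Tian-Shansky 1983), and it is a standard fact that the inverse of an invertible solution is a derivation. Derivations of a matrix algebra are commutators. One therefore expects $\theta=[\omega,\lambda]$ on $\mathfrak p$, for a diagonal matrix $\lambda$. If $\lambda$ is constant, this integrates to $\rho=A+u\lambda u^*$, so that the spectrum of $\rho-A$ is fixed.

This is not yet a proof: (7) holds only for certain $X$ and $Y$, the map $B$ may be singular, and $\lambda$ may vary. Singular $B$ are the source of the other types of leaf.

## 6. Rigorous argument

### 6.1 Two intermediate results

**Lemma 4.** *If $f$ is nonparallel or curved on $V$, there are real-linear maps $B_{ij}:\mathbb C\to\mathbb C$ such that $(BX)_{ij}=B_{ij}X_{ij}$. In the curved case all of them are invertible.*

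In the nonparallel case this is (6). The curved case is proved in appendix B.

The second lemma is a complex orthogonal variant of the theorem of Fillmore (1969) on prescribed diagonals. It is proved in appendix C.

**Lemma 5.** *Let $a,v\in\mathbb R^n$ have equal sums, and suppose that the entries of $a$ are not all equal. Then $O^{-1}\operatorname{diag}(a)\,O$ has diagonal $v$ for some $O\in SO(n,\mathbb C)$.*

### 6.2 Proof of theorem 2

In the curved case the Gauss map of each level set of $f_1$ is a local diffeomorphism, so $G_1$ has simple spectrum on an open dense set. In both cases, therefore, balls $V$ as in section 4 cover an open dense subset of $U$. After removing a further closed nowhere dense set, the ranks of the $B_{ij}$ may be assumed constant on each $V$. The ball will be shrunk when necessary.

*Step 1: the foliation.* By (5), each $B_{ij}$ is symmetric for the inner product $\operatorname{Re}z\bar w$. For $X,Y\in\mathfrak p$, equation (4) then gives
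$$\mathrm d\theta_{ii}(X,Y)=-2\sum_{j\ne i}\operatorname{Re}\big[(B_{ij}X_{ij})\overline{Y_{ij}}-(B_{ij}Y_{ij})\overline{X_{ij}}\big]=0 .$$
By the Frobenius theorem, the equations $\theta_{11}=\dots=\theta_{dd}=0$ define a foliation of codimension $d-1$, and $f$ is constant on its leaves. On a leaf $L$, the real and imaginary parts of the $\theta_{ij}$, $i<j$, are linearly independent, and $\omega_{ij}=B_{ij}\theta_{ij}$ for $i\neq j$.

*Step 2: the blocks.* By lemma 4, (7) holds with each pair as its own class. For distinct $i,l,j$ it reads
$$B_{ij}\big((B_{il}z)\,w+z\,(B_{lj}w)\big)=(B_{il}z)(B_{lj}w),\qquad z,w\in\mathbb C. \tag{8}$$
Let $K_{ij}=B_{ij}\mathbb C$. Then $K_{ji}=\overline{K_{ij}}$, and (8) gives $K_{il}K_{lj}\subset K_{ij}$. So "$i=j$ or $K_{ij}\ne0$" is an equivalence relation. Its equivalence classes will be called *blocks*. Since $\omega_{ij}=0$ on $L$ for $i,j$ in different blocks, the projector $Q_b=\sum_{i\in b}P_i$ of each block is constant on $L$.

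Let $b$ have at least three elements. The inclusions just obtained force all $K_{ij}$ within $b$ to have the same real dimension. If it is one, fix $l\in b$ and change the phases of the other $e_j$ so that $K_{lj}=\mathbb R$. Then $K_{ij}=\mathbb R$ throughout $b$. In either case all the $K_{ij}$ of the block equal one field $\mathbb K\in\{\mathbb R,\mathbb C\}$.

Being symmetric, $B_{ij}$ vanishes on $\mathbb K^\perp$ and has an inverse $D_{ij}$ on $\mathbb K$. Equation (8) becomes
$$D_{ij}(zw)=(D_{il}z)\,w+z\,(D_{lj}w),\qquad z,w\in\mathbb K.$$
If $\mathbb K=\mathbb C$, symmetry gives $D_{ij}z=\alpha_{ij}z+\beta_{ij}\bar z$ with $\alpha_{ij}$ real, and the coefficient of $\bar z\bar w$ shows that $\beta_{ij}=0$. For both fields, then, $D_{ij}$ is multiplication by a real number $\alpha_{ij}\ne0$.

These numbers satisfy $\alpha_{ji}=-\alpha_{ij}$ and $\alpha_{ij}=\alpha_{il}+\alpha_{lj}$. Hence $\alpha_{ij}=\lambda_j-\lambda_i$ for smooth, pairwise distinct functions $\lambda_i$ with $\sum_{i\in b}\lambda_i=0$. If $\pi$ is the orthogonal projection of $\mathbb C$ onto $\mathbb K$, then on $L$
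$$\omega_{ij}=\frac{\pi\theta_{ij}}{\lambda_j-\lambda_i},\qquad i\ne j\text{ in }b. \tag{9}$$

*Step 3: integration.* Keep $|b|\ge3$. The following observation will be used twice.

$(*)$ If real one-forms $\phi_i$, $i\in b$, satisfy $(\phi_i-\phi_j)\wedge\omega_{ij}=0$ on $L$ for all $i\neq j$, then they are all equal.

Indeed, taking real parts and using (9) gives $\phi_i-\phi_j=c_{ij}\operatorname{Re}\theta_{ij}$. The left sides add up to zero around any triangle of indices, while the three forms on the right are independent. So all $c_{ij}$ vanish.

Let $J_b$ be the space of matrices $uYu^*$, where $Y$ is Hermitian, is supported on $b\times b$ and has entries in $\mathbb K$. This space is constant on $L$. For $\mathbb K=\mathbb C$ this follows from the constancy of $Q_b$.

For $\mathbb K=\mathbb R$, write $\omega_{ii}=\mathrm i\phi_i$. The off-diagonal $\omega_{ij}$ of the block are real, so the imaginary part of the equation for $\mathrm d\omega_{ij}$ in (4) is $(\phi_i-\phi_j)\wedge\omega_{ij}=0$. By $(*)$, the block of $\omega$ is a real antisymmetric matrix plus a multiple of the identity. Commutation with it preserves real symmetric matrices, so $J_b$ is again constant.

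Let $\Pi_b$ be the orthogonal projection onto $J_b$. Thus $\Pi_b\rho$ is $\rho_b$, or $\operatorname{Re}\rho_b$ in the basis $e_i$ taken at any one point of $L$. Define
$$A_b=\Pi_b\rho-\sum_{i\in b}\lambda_iP_i. \tag{10}$$
On $L$, the off-diagonal entries of $u^*\,\mathrm dA_b\,u$ are $\pi\theta_{ij}-(\lambda_j-\lambda_i)\omega_{ij}=0$. Therefore
$$\mathrm dA_b=-\sum_{i\in b}\mathrm d\lambda_i\,P_i.$$
Applying $\mathrm d$ once more gives $(\mathrm d\lambda_i-\mathrm d\lambda_j)\wedge\omega_{ij}=0$. By $(*)$ the $\mathrm d\lambda_i$ are equal, and their sum is zero. Hence the $\lambda_i$ and $A_b$ are constant on $L$, and (10) is a condition of type 1 or 2.

*Step 4: small blocks.* If $|b|=1$, then $\rho_b$ is constant on $L$, which is a condition of type 1. If $|b|=2$, the map $\rho\mapsto\rho_b$ has constant trace and constant rank two on $L$. Its image is locally a surface, which gives a condition of type 3.

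So $L$ lies in one of the manifolds of section 3. The dimensions agree, so $L$ is open in it. In the curved case all $B_{ij}$ are invertible, so there is one block and $\mathbb K=\mathbb C$. $\square$

### 6.3 Proof of theorem 3

The idea is that two leaves carrying different values of a polynomial cannot meet, even at complex points.

Choose a ball $V$ as in section 6.2. The frame $u$ can now be taken real analytic. For $|b|\le2$ let $J_b$ consist of all Hermitian matrices on the range of $Q_b$, and put $J(\rho)=\bigoplus_bJ_b$. This space depends analytically on $\rho$, contains every $P_i(\rho)$, and is closed under squaring. It therefore contains the anticommutators and spectral projectors of its elements. For $S\subset\{1,\dots,d\}$ write $P_S=\sum_{i\in S}P_i$.

*Step 1: comparing two leaves.* Let $\rho,\rho'\in V$, and write $J=J(\rho)$ and $J'=J(\rho')$. Suppose that
$$P_S(\rho)\notin J'\quad\text{and}\quad P_S(\rho')\notin J\qquad\text{for all nonempty proper }S. \tag{11}$$
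It will be shown that $f(\rho)=f(\rho')$.

Extend $f$ to complex matrices of trace one, and consider the algebraic set
$$\mathcal Z=\{z:\ f(z+Y)=f(\rho)\text{ for all }Y\in (J^\perp)_{\mathbb C}\}.$$
It contains the leaf $L$ through $\rho$, because $f$ is polynomial and the equations of $L$ involve only the projection onto $J$.

Let $\Pi$ be the orthogonal projection onto $J\cap J'$, which preserves traces. Its restriction $L\to J\cap J'\cap\mathcal E$ is a submersion at $\rho$. Otherwise some nonzero traceless element of $J'$ would be normal to $L$, and so a combination of the $P_i(\rho)$. One of its spectral projectors would contradict (11).

Thus $\Pi\mathcal Z$ contains a real open set, and is Zariski dense in the complexification of $J\cap J'\cap\mathcal E$. By Chevalley's theorem (a polynomial image of an algebraic set is constructible), it contains a nonempty Zariski open set. The same holds for the set $\mathcal Z'$ belonging to $\rho'$.

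Consequently $\Pi z=\Pi z'$ for some $z\in\mathcal Z$ and $z'\in\mathcal Z'$. Since $(J\cap J')^\perp=J^\perp+J'^\perp$, one has $z+Y=z'+Y'$ with $Y\in(J^\perp)_{\mathbb C}$ and $Y'\in(J'^\perp)_{\mathbb C}$. Evaluating $f$ at this point gives $f(\rho)=f(\rho')$.

*Step 2: there is one block, and $J$ is constant.* In case (a) this is part of theorem 2, so consider case (b).

By step 1, $V\times V$ is covered by the zero sets of finitely many analytic functions, expressing $f(\rho)=f(\rho')$, $P_S(\rho)\in J(\rho')$ or $P_S(\rho')\in J(\rho)$. One of these functions vanishes identically, and it is not the first. So for some nonempty proper $S$,
$$P_S(\rho)\in J_0:=\bigcap_{\rho'\in V}J(\rho')\quad\text{for all }\rho\in V .$$
The fixed space $J_0$ is also closed under anticommutators and spectral projectors.

Let $i\in S$ and $j\notin S$ lie in the same block. Differentiating $P_S$ in directions supported on $\{i,j\}$, and then squaring, gives
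$$z|e_i\rangle\langle e_j|+\bar z|e_j\rangle\langle e_i|\in J_0\quad(z\in K_{ij}),\qquad P_i+P_j\in J_0. \tag{12}$$

Suppose that there are several blocks. If $S$ is a union of blocks, put $Q=P_S$. Otherwise $S$ splits some block $b$, and one puts $Q=Q_b$, which is the support projector of a sum of matrices $P_i+P_j$ from (12). In both cases $Q(\rho)\in J_0$ and $Q\ne0,\mathbb 1$.

As a sum of block projectors, $Q(\rho')$ commutes with $J(\rho')$, and hence with $Q(\rho)$. Commuting projectors at operator distance less than one coincide, so $Q$ is constant. It commutes with the gradients on $V$, and so everywhere, since they are polynomials. This contradicts irreducibility.

So there is one block. If $\mathbb K=\mathbb C$, then $J$ consists of all Hermitian matrices. If $\mathbb K=\mathbb R$, anticommutators of the matrices in (12) give all $|e_i\rangle\langle e_j|+|e_j\rangle\langle e_i|$ with $i\neq j$. Their squares span all the $P_i$, because $d\ge3$. Hence $J(\rho)=J_0$ is constant, and it is the space of real symmetric matrices in a fixed basis.

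The gradients lie in $J$ on $V$, and so everywhere. Therefore $f(\rho)=f(\Pi_J\rho)$, where $\Pi_J\rho$ is $\rho$ or $\operatorname{Re}\rho$.

*Step 3: $A$ is constant.* Let $\mathcal G$ be $SU(d)$ or $SO(d)$ according to $\mathbb K$. Its complexification $\mathcal G_{\mathbb C}$ is $SL(d,\mathbb C)$ or $SO(d,\mathbb C)$. Equation (10) defines smooth functions $A$ and $\lambda=\operatorname{diag}(\lambda_i)$ on $V$, with $\operatorname{tr}A=1$ and $\operatorname{tr}\lambda=0$. For each $\rho\in V$,
$$f\big(A(\rho)+O\lambda(\rho)O^{-1}\big)=f(\rho) \tag{13}$$
holds for $O$ in a nonempty open subset of $\mathcal G$. By analytic continuation it holds for all $O\in\mathcal G_{\mathbb C}$.

Let a dot denote the derivative at $\rho$ in a direction with $\dot f_1\ne0$, and suppose that $\dot A\ne0$. Since $\dot A$ is traceless, it is not scalar. Diagonalize it within $\mathcal G$ and apply lemma 5. This gives $O\in\mathcal G_{\mathbb C}$ such that $Y=O^{-1}\dot AO+\dot\lambda$ has zero diagonal.

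Then $Y=[\xi,\lambda]$, where $\xi_{ij}=Y_{ij}/(\lambda_j-\lambda_i)$ and $\xi_{ii}=0$. The matrix $\xi$ is traceless, and antisymmetric when $\mathbb K=\mathbb R$, so it lies in the Lie algebra of $\mathcal G_{\mathbb C}$.

Differentiating (13) with $O$ fixed shows that the derivative of $f_1$ at $A+O\lambda O^{-1}$ in the direction $OYO^{-1}$ is $\dot f_1\neq0$. Differentiating (13) along $Oe^{s\xi}$ with $\rho$ fixed shows that the same derivative is zero. This is a contradiction, so $\mathrm dA$ vanishes in all directions outside a hyperplane, and hence in all directions.

Finally, (13) now says that the polynomial $y\mapsto f_a(A+y)$ on the traceless part of $J$ satisfies $f_a(A+OyO^{-1})=f_a(A+y)$ for $y$ in an open set, and so for all $y$. It is therefore a symmetric polynomial in the eigenvalues of $y=\Pi_J\rho-A$. $\square$

## 7. Estimation of the free energy

Up to affine rescaling, the free energy of $\rho$ is the relative entropy $S(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau)$ to a Gibbs state $\tau$.

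For collective measurements this quantity has many compatible partners. If $f_2$ is any function of the spectrum, then $\operatorname{tr}\rho[G_1,G_2]=0$, so the Holevo bound of the pair equals the trace of its QCRB. With LOCC there is no partner at all.

**Corollary 6.** *Let $\tau\ne\mathbb 1/d$ be an invertible state and let $f_1=S(\cdot\|\tau)$. For no open set $U$ and no smooth $f_2$, with $\mathrm df_2$ independent of $\mathrm df_1$, is $(f_1,f_2)$ LOCC-optimal on $U$.*

*Proof.* Suppose that such a pair exists. It is curved, since $f_1''>0$. By (5) and (9) with $\mathbb K=\mathbb C$, the following holds on some open set where $G_1$ has simple spectrum: for any two eigenvectors $e_i,e_j$ of $G_1$, the value of the quadratic form $f_1''$ on $z|e_i\rangle\langle e_j|+\bar z|e_j\rangle\langle e_i|$ depends only on $|z|$.

Parametrize the invertible states by $\rho\propto\exp(\log\tau+H)$ with $H$ traceless and Hermitian. Then $G_1$ equals $H$ plus a scalar. The matrices $H$ with simple spectrum form a connected set, and the property above is analytic, so it holds for all of them. Replacing $H$ by $sH$ and letting $s\to0$ shows that it holds at $\rho=\tau$ for every orthonormal pair of vectors.

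Let $|1\rangle,|2\rangle$ be eigenvectors of $\tau$ with eigenvalues $\tau_1\ne\tau_2$, and use the pair $(|1\rangle\pm\mathrm i|2\rangle)/\sqrt2$. The choices $z=1$ and $z=-\mathrm i$ give the matrices $|1\rangle\langle1|-|2\rangle\langle2|$ and $|1\rangle\langle2|+|2\rangle\langle1|$. Equating the values of $f_1''$ on them yields
$$\frac1{\tau_1}+\frac1{\tau_2}=2\,\frac{\log\tau_1-\log\tau_2}{\tau_1-\tau_2},$$
which contradicts the strict convexity of $1/x$. $\square$

## 8. Conclusions

The optimality of LOCC for the spectrum comes close to characterizing it.

1. Every LOCC-optimal collection of $d-1$ quantities is, near generic states, a labelling of spectral leaves. Irreducible polynomial collections are functions of $\operatorname{spec}(\rho-A)$ or of $\operatorname{spec}(\operatorname{Re}\rho-A)$.
2. A polynomial with curved level sets has an LOCC-optimal polynomial partner only if both are functions of $\operatorname{spec}(\rho-A)$.

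Collections of fewer than $d-1$ quantities which are neither nonparallel nor curved have not been classified here. They exist only for $d\ge4$, and they include functions of different marginals of a composite system.

## Appendix A. Proof of lemma 1

*Sufficiency.* Let $\sigma\in\mathcal E$ be the linear unbiased estimate from a fixed informationally complete measurement on $N_1=\lceil N^\mu\rceil$ copies. Hoeffding's inequality gives $\Pr(\|\sigma-\rho\|>t)\le ce^{-N_1t^2/c}$ for a constant $c$. Use the estimator (3), replaced by $0$ if $\sigma\notin U$ or $|\hat f|>N$.

The event that $\sigma$ leaves a small fixed ball around $\rho$ contributes $o(1/N)$ to the MSE. Inside the ball the replacement does not occur for large $N$. Given $\sigma$, the mean of $\hat f_a$ is then
$$f_a(\sigma)+\operatorname{tr}G_a(\sigma)(\rho-\sigma)=f_a(\rho)+O(\|\sigma-\rho\|^2),$$
and the covariance matrix is $(\operatorname{Re}Z(\rho)+O(\|\sigma-\rho\|))/(N-N_1)$. Since $N\,\mathbb E\|\sigma-\rho\|^4=O(N^{1-2\mu})$, it follows that $N\,\mathrm{MSE}\to\operatorname{Re}Z$.

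*Necessity.* Define
$$\Gamma(\rho)=\inf\sum_a\epsilon_a^2,\qquad\epsilon_a^2=\sum_\eta\|F_\eta^{1/2}(G_a-t_{a\eta})\|_2^2,$$
where the infimum runs over single-copy measurements $\{F_\eta\}$ and real numbers $t_{a\eta}$. By the triangle inequality $\sqrt\Gamma$ is Lipschitz in the $G_a$, so $\Gamma$ is continuous. Moreover,
$$G_aG_b-\sum_\eta t_{a\eta}t_{b\eta}F_\eta=\sum_\eta(G_a-t_{a\eta})F_\eta G_b+\sum_\eta t_{a\eta}F_\eta(G_b-t_{b\eta})$$
has trace norm at most $\epsilon_a\|G_b\|_2+(\|G_a\|_2+\epsilon_a)\epsilon_b$, by Cauchy–Schwarz. The subtracted sum is symmetric in $a$ and $b$, so $\Gamma=0$ implies that the gradients commute.

Assume (1) for separable measurements. The closed sets $\{\sup_NN\operatorname{tr}\mathrm{MSE}\le n\}$ cover $U$. By Baire's theorem, $N\operatorname{tr}\mathrm{MSE}$ is uniformly bounded near each point $\rho_0$ of a dense set. It is enough to prove $\Gamma(\rho_0)=0$ at such points.

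After a constant orthogonal change of $f$, the matrix $\operatorname{Im}Z(\rho_0)$ is a direct sum of $2\times2$ blocks, with an extra zero if $k$ is odd. Form the functions $h_j=f_{2j-1}\pm\mathrm if_{2j}$, together with $f_k$ if $k$ is odd. Let $C_j$ be their gradients and let $v_j=\operatorname{tr}C_j\rho C_j^*$. The signs can be chosen so that $\sum_jv_j(\rho_0)=C_H(\rho_0)$. The complex vector field $X_j=\rho C_j^*$ is traceless and satisfies $\partial_{X_j}h_j=v_j$.

Refine the measurement into nonzero products $M_\xi^1\otimes\dots\otimes M_\xi^N$ of positive matrices, with probabilities $p_\xi$. Following the reduction of Gill and Massar (2000), consider at each $\rho$ the single-copy measurement
$$F_{(\xi,n)}=\frac1N\,M_\xi^n\prod_{m\ne n}\operatorname{tr}\rho M_\xi^m .$$
In the Fisher information $I_j=\sum_\xi|\partial_{X_j}p_\xi|^2/p_\xi$, the cross terms between two different copies add up to $|\operatorname{tr}X_j|^2=0$. Hence $I_j/N=\sum_\eta|\operatorname{tr}F_\eta X_j|^2/\operatorname{tr}F_\eta\rho$.

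Put $t_{j\eta}=\operatorname{tr}(F_\eta C_j\rho)/\operatorname{tr}F_\eta\rho$, and let $p_{\min}$ be the least eigenvalue of $\rho$. Then
$$v_j-\frac{I_j}N=\sum_\eta\|F_\eta^{1/2}(C_j-t_{j\eta})\rho^{1/2}\|_2^2\ge p_{\min}\sum_\eta\|F_\eta^{1/2}(C_j-t_{j\eta})\|_2^2 .$$
Split $C_j-t_{j\eta}$ into Hermitian and anti-Hermitian parts. The cross terms add up to the trace of a commutator, which is zero. Therefore
$$\sum_j(v_j-I_j/N)\ge p_{\min}\Gamma. \tag{14}$$

The last step is the van Trees argument (Gill and Levit 1995). Let $\langle\cdot\rangle$ denote the average with respect to a density $q=\varphi^2$, where $\varphi$ is smooth with small compact support near $\rho_0$. Integration by parts gives
$$\langle v_j\rangle=\sum_\xi\int(\hat h_j-h_j)\operatorname{div}(q\,p_\xi X_j).$$
By Cauchy–Schwarz and $\sum_\xi\partial_{X_j}p_\xi=0$,
$$\langle v_j\rangle^2\le\big\langle\mathbb E|\hat h_j-h_j|^2\big\rangle\big(\langle I_j\rangle+c_j\big),\qquad c_j=\int\frac{|\operatorname{div}(qX_j)|^2}{q}<\infty .$$
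Using $x^2/y\ge2x-y$ and (14), one obtains
$$\langle N\operatorname{tr}\mathrm{MSE}\rangle\ge\sum_j\langle v_j\rangle+\langle p_{\min}\Gamma\rangle-\frac1N\sum_jc_j .$$
By (1) and the uniform bound, the upper limit of the left side is at most $\langle C_H\rangle$. Shrinking the support of $q$ to $\rho_0$ gives $\Gamma(\rho_0)=0$. $\square$

## Appendix B. Proof of lemma 4

Let $f$ be curved.

*Invertibility of $B$.* Let $M=\mathrm iB\mathfrak p$, and let $W$ be its orthogonal complement in $\mathfrak p$. By (6), $M=\bigoplus M_\ell$ and $W=\bigoplus W_\ell$. Put $w=\dim W=\dim\ker B$ and $w_\ell=\dim W_\ell$.

By (5), $\ker B$ is orthogonal to $\mathfrak p$ for the form $f_1''$. This form is nondegenerate on $\ker\mathrm df_1$, in which $\mathfrak p$ has codimension $d-2$. Hence $w\le d-2$.

Suppose that $0\ne X\in W_\ell$. Consider the skew form $\kappa(Y,Y')=\mathrm i\operatorname{tr}X[Y,Y']$ on $\mathfrak q=\bigoplus_{\ell'\ne\ell}\mathfrak p_{\ell'}$. It vanishes on $M\cap\mathfrak q$. Indeed, for arguments in different classes (7) gives $\mathrm i[Y,Y']\in M$, while for arguments in the same class the commutator has no entries in class $\ell$. Since $M\cap\mathfrak q$ has codimension $w-w_\ell$ in $\mathfrak q$, the rank $2r$ of $\kappa$ satisfies
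$$r\le w-w_\ell\le d-3. \tag{15}$$

To compute $r$, group the indices into *rows*, according to the line parallel to $\ell$ on which $g_i$ lies. There are at least two rows, since $k\ge2$. The matrix $X$ is a direct sum of traceless matrices, one for each row, and $\mathfrak q$ consists of the Hermitian matrices with entries only between different rows.

Diagonalize each summand of $X$. Then $r$ is the number of edges of the following graph on the $d$ eigenvectors: two of them are joined if they belong to different rows and have different eigenvalues.

Suppose that two summands are nonzero. Choose eigenvectors $x_\pm$ of the first and $y_\pm$ of the second, with eigenvalues of the indicated signs. Every vertex outside the first row is joined to $x_+$ or $x_-$, and every vertex in it is joined to $y_+$ or $y_-$. Also $x_+y_-$ and $x_-y_+$ are edges. The graph thus has at most two components, so $r\ge d-2$, contradicting (15).

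So exactly one summand is nonzero, say on a row of size $n<d$. It has at least two nonzero eigenvalues, so $r\ge2(d-n)>0$. Now (15) has two consequences: $n\ge(d+3)/2$, and $W_{\ell'}\ne0$ for some $\ell'\ne\ell$.

Repeating the argument for $\ell'$ gives two nonparallel lines, each containing at least $(d+3)/2$ of the $d$ distinct points $g_i$. This is impossible, so $W=0$.

*Entrywise action.* Extend $D=B^{-1}$ complex-linearly to all matrices with zero diagonal. It preserves classes, and by (7)
$$D[X,Y]=[DX,Y]+[X,DY]$$
for $X,Y$ in different classes. It remains to prove that $DE_{ij}$ is a multiple of $E_{ij}$.

Let $\Lambda$ be the line through $g_i$ and $g_j$. Since $D$ preserves classes, a nonzero entry of $DE_{ij}$ has either both indices off $\Lambda$ or both on it. For any $p$ with $g_p\notin\Lambda$, the pairs $\{i,j\}$, $\{i,p\}$ and $\{j,p\}$ are in three different classes.

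First let $p\ne q$ both be off $\Lambda$. Apply $D$ to $[E_{ij},E_{ip}]=0$ and take the $(i,q)$ entry. Then apply $D$ to $[E_{ij},E_{jp}]=E_{ip}$ and take the $(j,q)$ entry. The results are
$$(DE_{ip})_{jq}=(DE_{ij})_{pq},\qquad(DE_{ip})_{jq}=-(DE_{ij})_{pq},$$
so $(DE_{ij})_{pq}=0$.

Next let $s\ne t$ both be on $\Lambda$, and pick any $p$ off $\Lambda$. From $E_{ij}=[E_{ip},E_{pj}]$,
$$(DE_{ij})_{st}=(DE_{ip})_{sp}\,\delta_{tj}+\delta_{si}\,(DE_{pj})_{pt}.$$
The pair $\{s,p\}$ is in the class of $\{i,p\}$ only if $s=i$, and $\{p,t\}$ is in the class of $\{p,j\}$ only if $t=j$. So the entry vanishes unless $(s,t)=(i,j)$. $\square$

## Appendix C. Proof of lemma 5

It suffices to find $O\in O(n,\mathbb C)$, since changing the sign of a column does not affect the diagonal. In particular, coordinates may be permuted freely, and one may assume $a_1\ne a_2$.

A rotation of the first two coordinates through a complex angle $\phi$ turns the first diagonal entry into
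$$\tfrac12(a_1+a_2)+\tfrac12(a_1-a_2)\cos2\phi,$$
which can be made equal to any chosen $v_l$. The complementary principal submatrix is then diagonal, with real entries
$$a'=(a_1+a_2-v_l,\,a_3,\dots,a_n).$$
Let $v'$ be $v$ with $v_l$ removed, so that $a'$ and $v'$ have equal sums. If $n=2$, then $a'=v'$ and the proof is complete.

Let $n\ge3$. If $v$ is not constant, choose $l$ so that $a'$ is not constant, which excludes at most one value of $v_l$. If $v$ is constant, then either $a'=v'$ or $a'$ is not constant. Whenever $a'$ is not constant, induction applies to the last $n-1$ coordinates and leaves the first diagonal entry unchanged. $\square$
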